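\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Insightful Mining:\\ Minimax Revenue of Two Informed Pools up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Li, Li, Kong and Deng showed that a mining pool can counter selfish mining by planting a spy in the attacker, and asked for the optimal way to use such a spy. We determine, up to a constant factor, what any such countermeasure can guarantee.

A selfish pool has power $1/3\le\alpha<1/2$, an insightful pool has power $\beta\le\alpha$, and the remaining power $h$ follows the Bitcoin protocol. The two strategic pools see each other's hidden blocks. They may withhold and trail without bound, keep many branches, and mine on the hash of a hidden block. We prove that the fraction of the ledger that can be denied to the selfish pool is
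\[
\Theta\!\left(\frac{1-2\alpha}{1-2\beta}\right)=\Theta\!\left(\frac{1-2\alpha}{h}\right).
\]
The proof gives one attack that works against every defense, and one defense that works against every attack. In particular, once $h$ exceeds a constant multiple of $1-2\alpha$, no defense holds the attacker to its fair share. The constants are absolute but large, so the results are informative when $\alpha$ is close to $1/2$.
\end{abstract}

\section{Introduction}

Bitcoin~\cite{nakamoto} is meant to pay each miner in proportion to its hashing power. Selfish mining~\cite{ES} defeats this aim. If a pool of power $\alpha$ withholds its blocks and everyone else is honest, the others keep only a $\Theta(1-2\alpha)$ fraction of the ledger as $\alpha$ approaches $1/2$.

The victims need not stay honest. Zhang, Li, Li, Kong and Deng~\cite{ZLLKD} observed that a spy inside the selfish pool can count its hidden blocks. Their \emph{insightful mining} strategy uses this count to earn more than a selfish pool of equal power. They also characterized equilibria of a game in which all pools spy on one another and each chooses between two fixed strategies. Finally, they pointed to stronger countermeasures, such as staying on an overridden branch or mining directly on the hash of a hidden block, and left the optimal strategy open.

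A stronger countermeasure, however, invites a different attack. This leads to the following questions.

\begin{center}
\textit{How much can the best counter-strategy guarantee when the attacker may adapt?\\
How much of the two-strategy analysis survives when all strategies are allowed?}
\end{center}

\subsection{Our Contributions}

We work with the three pools of~\cite{ZLLKD}: a selfish pool of power $\alpha$, an insightful pool of power $\beta$, and a non-strategic honest pool of power $h=1-\alpha-\beta$. As in their mining game, each strategic pool sees the other's hidden blocks. Throughout the paper,
\[
\tfrac13\le\alpha<\tfrac12,\qquad 0\le\beta\le\alpha,\qquad \delta:=1-2\alpha,\qquad \eps:=1-2\beta .
\]
Since $h=(\delta+\eps)/2$, we have $\delta\le h\le\eps\le2h$.

First, we construct \emph{guarded selfish mining}. Against every strategy of the insightful pool, it leaves the other two pools only an $O(\delta/\eps)$ fraction of the ledger (Theorem~\ref{thm:attack}). The difficulty is that a lead over the public chain no longer protects a hidden branch. The opponent can fork from inside the branch, and can keep fighting after the branch is published. We show that the attacker can always cut its branch back to a point where no fork is ahead, without losing any of its accumulated surplus.

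Second, we construct \emph{steadfast mining}. It denies every attack an $\Omega(\delta/\eps)$ fraction of the ledger (Theorem~\ref{thm:defense}). This improves the guarantee of honest mining by a factor of order $1/h$. The strategy hides no blocks. It uses the spy only to decide when to ignore all competing chains for about $1/\eps^2$ time slots.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Selfish pool & Insightful pool & Share of the others & Source\\
\hline
optimal attack & honest & $\Theta(\delta)$ & \cite{ES,SSZ}\\
insightful mining & insightful mining & $\Theta(\delta/\eps)$ & \cite{ZLLKD}\\
guarded selfish mining & \emph{any strategy} & $O(\delta/\eps)$ & Theorem~\ref{thm:attack}\\
\emph{any strategy} & steadfast mining & $\Omega(\delta/\eps)$ & Theorem~\ref{thm:defense}\\
\hline
\end{tabular}
\caption{The fraction of the ledger not owned by the selfish pool.}
\end{table}

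So the order of magnitude that~\cite{ZLLKD} obtain for one pair of strategies is the minimax value of the unrestricted game. No refinement of insightful mining can guarantee more than a constant times as much. Section~\ref{sec:game} draws two further consequences. When both pools are close to half the power, every Nash equilibrium between them has revenue ratio $\Theta(\eps/\delta)$. Also, a defense can hold the attacker to its fair share only if at most $O(\delta)$ of the total power still follows the Bitcoin protocol.

\subsection{Related Work}

Against honest opponents, selfish mining is well understood. No attack earns more than $\alpha/(1-\alpha)$~\cite{GKL,SSZ}. Optimal policies are studied in~\cite{SSZ,Lee}, and thresholds for honest mining in~\cite{KKKT,SNS}. Work with several strategic pools has restricted the strategies~\cite{MBSK,JPSVV,ZLLKD}, fixed the attacker's strategy~\cite{GS}, or used reinforcement learning~\cite{squirrl}. We know of no earlier matching bounds for two unrestricted minority pools in the presence of honest miners.

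Lee and Kim~\cite{LK} proposed mining on a leaked hash under the name detective mining. Mirkin et al.~\cite{bdos} exploit the fact that blocks built on a bare header are worthless if its body is never released. Our cutting step rests on the same fact.

Mueller-Frank, Pan and Tamuz~\cite{MPT} proved that inertial mining, in which miners switch branches only for a sufficiently large lead, is a fair equilibrium whenever every miner has less than half the power. In their equilibrium all miners use the new rule. Corollary~\ref{cor:adoption} shows that, for $\alpha$ near $1/2$, nearly all miners must abandon the old rule, whatever the new rule is.

Our defense borrows the idea of staying on a shorter branch from inertial mining and from trail-stubborn mining~\cite{NKMS}. Our argument that certain blocks stay in the ledger forever is in the spirit of the Nakamoto blocks of Dembo et al.~\cite{Dembo}.

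\section{Preliminaries}

\subsection{Model}

Blocks form a tree rooted at the genesis block. The \emph{chain} of a block $v$ is the path from the root to $v$, and its length is the \emph{height} $\ell(v)$. Only the finder of a block can publish it. A block is \emph{public} if every block of its chain has been published. The \emph{public height} is the largest height of a public block.

Each time slot has three steps.
\begin{enumerate}
\item Each strategic pool chooses any existing block as its parent. This may be a hidden block of the other pool, whose hash the spy supplies. The honest pool chooses the tip of a longest public chain, which we call the \emph{ledger}.
\item One pool finds a block on its chosen parent. It is the selfish, insightful or honest pool with probability $\alpha$, $\beta$ or $h$, independently of the past. Both strategic pools learn the block's owner and position.
\item The honest pool publishes its block, if it found one. Each strategic pool publishes any of its own blocks.
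\end{enumerate}

Strategies may be randomized and may depend on the whole history. As in~\cite{ZLLKD}, the utility of the selfish pool is its relative revenue
\[
RREV_{SM}=\E\left[\liminf_{T\to\infty}\frac{\text{number of selfish blocks in the ledger after slot }T}{\text{length of the ledger after slot }T}\right],
\]
and $RREV_{IM}$ is defined likewise for the insightful pool.

Each of our guarantees holds even if the opponent moves second in steps 1 and 3 and controls the honest pool's tie-breaking. Neither of our strategies mines on a hidden block of the opponent. Hence the results also hold if this action is forbidden to either pool or to both.

We write $n_S,n_I,n_H$ for the numbers of blocks found by the three pools in a period specified by the context.

\subsection{Random Walks}

We use three standard facts.

\medskip\noindent\textbf{(F1)} Let $S_t$ be a sum of $t$ i.i.d.\ steps in $[-1,1]$ with mean $\nu$, and let $M_t=S_t-\nu t$. By Hoeffding's lemma, $\exp(\theta M_t-\theta^2t/2)$ is a supermartingale. The maximal inequality gives, for $a,x,t_0>0$,
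\[
\Pr[\exists t\ge t_0: M_t\ge at]\le e^{-a^2t_0/2},\qquad
\Pr\Big[\max_{t\le t_0}M_t\ge x\Big]\le e^{-x^2/(2t_0)} .
\]
If $\nu\le-a$, it also gives $\Pr[\sup_tS_t\ge x]\le e^{-2ax}$.

\medskip\noindent\textbf{(F2)} Let a $\pm1$ walk step up with probability $\alpha$. Start it at distance $a$ from the bottom of an interval of width $w$. Its expected exit time is at most $w^2$, and it exits at the top with probability between $(a/w)e^{-3\delta w}$ and $a/w$. Indeed, this probability is $(r^a-1)/(r^w-1)$ with $1<r=(1-\alpha)/\alpha\le e^{3\delta}$.

\medskip\noindent\textbf{(F3)} A sum of $T$ uniformly bounded martingale differences is almost surely $o(T)$.

\section{Guarded Selfish Mining}

\begin{theorem}\label{thm:attack}
There is an absolute constant $C\ge1$ such that, for all $1/3\le\alpha<1/2$ and $0\le\beta\le\alpha$, the selfish pool has a strategy that obtains
\[
RREV_{SM}\ \ge\ \frac{1}{1+C\delta/\eps}
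\]
against every strategy of the insightful pool.
\end{theorem}

\subsection{Strategy}

The strategy works in rounds. At the start of a round, let $a_0$ be the tip of a longest public chain. The selfish pool builds a private path $a_1,\dots,a_L$ of its own blocks on $a_0$, always mining on $a_L$. Let $W=n_S-n_I-n_H$, counted from the start of the round.

The pool sometimes \emph{discards} blocks of its path, which means that it will never publish them. A block is \emph{viable} if its chain contains no discarded block. Only viable blocks can become public.

We sort the viable blocks that the other two pools have found in this round into \emph{spurs}. Such a block belongs to spur $j\ge1$ if $a_j$ is the highest path block on its chain. It belongs to spur $0$ if its chain contains none of $a_1,\dots,a_L$. Let $z_j$ be the size of spur $j$, and say that spur $j$ \emph{covers} the levels $j+1,\dots,j+z_j$. A level in $\{1,\dots,L+1\}$ is \emph{free} if no spur covers it. To \emph{cut} the path, take the highest free level $f$ and discard $a_f,\dots,a_L$. If $f=L+1$, nothing is discarded.

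Let $K=\lceil1/\eps\rceil$, and let $m$ be the least positive integer with $2^mK\ge1/\delta$. Since $K\le2/\eps\le2/\delta$,
\begin{equation}\label{eq:m}
1/\delta\le2^mK\le4/\delta .
\end{equation}
Put $k_0=0$ and $k_i=\lfloor2^{i/4}\rfloor$ for $i\ge1$. A round has three phases.

\medskip\noindent\textit{Phase 1: climb.} This phase has stages $0,\dots,m$. Stage $0$ is passed if $W$ reaches $2K$ before $-2K$. Stage $i\ge1$ starts at $W=2^iK$, and is passed if $W$ reaches $2^{i+1}K$ before $k_i^2K$. The climb ends when a stage hits its lower boundary or when stage $m$ is passed. Let $k=k_i$, where $i$ is the last stage entered.

\medskip\noindent\textit{Phase 2: exit.} The pool makes at most $k$ \emph{attempts}. In each attempt it cuts the path, and then mines until $W$ has risen or fallen by $kK$. A rise is a \emph{success} and ends the attempts. After the attempts, successful or not, the pool publishes its current path.

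\medskip\noindent\textit{Phase 3: recovery.} The pool mines honestly until $U=n_S+n_H-n_I$, counted from the start of this phase, reaches $(2k+4)K$.

\medskip
The walk $U$ has drift $\eps>0$, so rounds have finite expected length. The phase boundaries depend only on who finds each block. Hence the sequences of finders in different rounds are i.i.d., whatever the opponent does.

\subsection{Cuts and Checkpoints}

The first lemma shows that the strategy is well defined.

\begin{lemma}\label{lem:cut}
During the climb and the exit, $L-\sum_jz_j\ge W$. A free level exists at the start of every attempt. After a cut, $j+z_j\le L$ for all $0\le j\le L$.
\end{lemma}

\begin{proof}
A selfish block raises both sides of the inequality by one. Any other block lowers $W$ by one and the left side by at most one.

Consider a cut at $f$. Since $f$ is free, $j+z_j\le f-1$ for all $j<f$, which is the last assertion. The levels $f+1,\dots,L+1$ are not free, so they are covered by spurs $j\ge f$. Thus $\sum_{j\ge f}z_j\ge L+1-f$. The cut removes these spurs and $L+1-f$ path blocks, so it does not lower $L-\sum_jz_j$.

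If $k\ge1$, the exit starts with $W\ge k^2K$, so every attempt starts with $W\ge0$. At most $\sum_jz_j\le L$ of the $L+1$ levels are then covered.
\end{proof}

Spur $j$ contains only blocks found after $a_j$. So if $a_j$ was found since the last cut, when the walk had value $W_j$, then
\begin{equation}\label{eq:drawdown}
j+z_j-L\le W_j-W .
\end{equation}
The same bound holds for the remaining $j$, with $W_j$ the value of $W$ at the last cut, by Lemma~\ref{lem:cut}. Here the start of the round counts as a cut.

\begin{lemma}\label{lem:clean}
At the start of every round, no viable block is above the public height. After every cut, $a_L$ is a highest viable block.
\end{lemma}

\begin{proof}
The first assertion holds for the first round. Suppose it holds for the current one. Then every block in spur $j$ has height at most $\ell(a_0)+j+z_j$, including when $j=0$. Lemma~\ref{lem:cut} now gives the second assertion.

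Let $x$ be the largest viable height minus the public height. When the path is published, \eqref{eq:drawdown} gives $x\le4K$ if $k=0$, and $x\le2kK$ otherwise. During recovery, an insightful block raises $x$ by at most one. Any other block lowers $x$ to at most $\max\{x-1,0\}$, and publications do not raise it. Therefore, $t$ slots into the recovery,
\[
x\le\max\Big\{(2k+4)K,\ \max_{s\le t}U_s\Big\}-U_t .
\]
The right side is zero when the recovery ends.
\end{proof}

If a round has a successful attempt, its \emph{checkpoint} is the tip $a_L$ just after the cut that began this attempt. Let $\Delta_r=-\min U\ge0$, where the minimum is over the recovery of round $r$. Call round $r$, with parameter $k$, \emph{secure} if it has a successful attempt and
\[
\Delta_{r+j}<(k+2j)K\qquad\text{for all }j\ge0 .
\]
By (F1) and $\eps K\ge1$, conditionally on the history up to the end of a successful attempt,
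\begin{equation}\label{eq:secure}
\Pr[\text{the round is not secure}]\le\sum_{j\ge0}e^{-2(k+2j)}\le2e^{-2k}<\tfrac12 .
\end{equation}
Let $T_r$ be the length of round $r$.

\begin{lemma}\label{lem:checkpoint}
Let round $r$ be secure, with checkpoint $p$. If $r'-r\ge T_{r'}$, then the ledger contains $p$ throughout round $r'$. A ledger that contains $p$ contains no block found by the other two pools during the climb of round $r$.
\end{lemma}

\begin{proof}
A \emph{rival} is a viable block whose chain does not contain $p$. Let $g$ be the public height minus the largest height of a rival, with $g=\infty$ if there is none. By Lemma~\ref{lem:clean}, no rival is higher than $p$ when the successful attempt starts. Hence $g\ge kK$ when the path is published.

Consider any recovery from then on. While $g\ge1$, all longest public chains contain $p$. Selfish and honest blocks then raise $g$ by at least one, and insightful blocks lower it by at most one. So $g$ gains at least as much as $U$ for as long as $g\ge1$.

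Next consider the climb and exit of a later round that starts with $g\ge1$. The chain of its base $a_0$ contains $p$, so every new rival lies in spur $0$. When the path is published, $g$ has therefore gained at least $L-z_0\ge W\ge-2K$, by Lemma~\ref{lem:cut}.

Each complete recovery raises $U$ by at least $4K$. By induction, the recovery of round $r+j$ starts with $g\ge(k+2j)K$, and security keeps $g\ge1$ during it. In particular, round $r'$ starts with $g\ge2(r'-r)>T_{r'}$. No rival can reach the public height within $T_{r'}$ slots, which proves the first assertion.

The chain of $p$ consists of selfish blocks and blocks older than round $r$. By Lemma~\ref{lem:clean}, $p$ had no viable proper descendant when the successful attempt began. This proves the second assertion.
\end{proof}

\subsection{Revenue Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
Let $B_r$ be the total length of the exit and the recovery if round $r$ is secure, and let $B_r=T_r$ otherwise.

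Call round $r$ \emph{perfect} if it passes stage $m$, its first attempt succeeds, and it is secure. In a perfect round the climb ends at a maximum of $W$. By \eqref{eq:drawdown}, level $L+1$ is then free, so the chain of the checkpoint contains every selfish block of the climb. Let $G_r$ be the number of these blocks if the round is perfect, and let $G_r=0$ otherwise.

By Lemma~\ref{lem:checkpoint}, throughout round $r$ the ledger has at least $\sum_{s\le r-T_r}G_s$ selfish blocks, and at most
\[
\sum_{s\le r-T_r}B_s+\sum_{r-T_r<s\le r}T_s
\]
other blocks. The $T_r$ are i.i.d.\ with finite mean. Hence, almost surely, $T_r=o(r)$ and the last sum is $o(r)$. The pair $(G_r,B_r)$ is a fixed function of the finder sequences of rounds $r,r+1,\dots$, so the ergodic theorem gives
\begin{equation}\label{eq:ratio}
RREV_{SM}\ge\frac{\E G_1}{\E G_1+\E B_1}.
\end{equation}

\medskip\noindent\textit{The loss.} By (F2) and \eqref{eq:m}, each attempt succeeds with probability at least $p_0:=e^{-24}/2$. Also by (F2), stage $i$ is entered with probability at most $2^{-i}$, and the expected total time spent in stages $0,\dots,i$ is at most $16\cdot4^iK^2$.

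Condition on a climb that ends in stage $i$. The exit has expected length at most $k_i(2k_iK)^2$. The recovery has expected length $(2k_i+4)K/\eps\le(2k_i+4)K^2$. By \eqref{eq:secure}, the round fails to be secure with probability at most $(1-p_0)^{k_i}+2e^{-2k_i}$. Therefore
\[
\E B_1\le K^2\sum_{i\ge0}\Big[2^{-i}\big(4k_i^3+2k_i+4\big)+16\cdot4^i\big((1-p_0)^{k_i}+2e^{-2k_i}\big)\Big]=O(K^2).
\]
The series converges because $k_i$ is of order $2^{i/4}$.

\medskip\noindent\textit{The gain.} The widths of all the stages sum to at most $2^{m+2}K\le16/\delta$. In stage $i\ge1$, the ratio $a/w$ of (F2) is at least $(1-2^{-i/2})/2$. So stage $m$ is entered with probability at least
\[
e^{-48}\,2^{-m}\prod_{i\ge1}(1-2^{-i/2})=\Omega(2^{-m}).
\]
It is then passed with probability at least an absolute constant $p_1>0$.

Passing stage $m$ requires $W$ to rise by $2^mK$. By (F1), there is an absolute constant $c_1>0$ such that this happens within $c_1(2^mK)^2$ slots with probability at most $p_1/2$. So with probability at least $p_1/2$ the stage is passed and lasts longer than that. In this case more than half of its blocks are selfish. Given such a climb, the round is perfect with probability at least $p_0/2$, by \eqref{eq:secure}. Hence
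\[
\E G_1=\Omega\big(2^{-m}(2^mK)^2\big)=\Omega(K/\delta).
\]

Thus $\E B_1/\E G_1=O(K\delta)=O(\delta/\eps)$, and \eqref{eq:ratio} proves the theorem.
\end{proof}

\section{Steadfast Mining}

\begin{theorem}\label{thm:defense}
There are absolute constants $c,\eps_0>0$ such that, for all $1/3\le\alpha<1/2$ and $0\le\beta\le\alpha$, the insightful pool has a strategy that ensures
\[
RREV_{SM}\le1-c\,\delta/\eps
\]
against every strategy of the selfish pool. If $\eps\le\eps_0$, it even ensures $RREV_{IM}\ge c\,\delta/\eps$.
\end{theorem}

If $\eps>\eps_0$, the strategy is simply honest mining. Every insightful or honest block then raises the public height, so
\[
RREV_{SM}\le\frac{\alpha}{1-\alpha}\le1-\delta\le1-\eps_0\,\delta/\eps .
\]
The rest of this section treats $\eps\le\eps_0$.

\subsection{Strategy}

Let $D$ be a large absolute constant, fixed at the end of the proof. In this section,
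\[
K=\Big\lfloor\frac1{D\eps}\Big\rfloor,\qquad\lambda=\frac DK .
\]
After fixing $D$, we choose $\eps_0$ so that $K$ is sufficiently large. In particular, we assume $D>50$, $K\ge100$, $\lambda\le1/2$ and $\beta\ge1/3$.

Let $d(v)$ be the number of insightful blocks on the chain of $v$. For $j\in\{1,2\}$, define a \emph{score} and its record by
\[
\varphi_j(v)=\ell(v)-j\lambda d(v),\qquad R_j(t)=\max_v\varphi_j(v).
\]
The maximum is over all blocks that exist after slot $t$, hidden or not.

The insightful pool publishes each of its blocks at once. Time $0$ is a \emph{decision time}. At a decision time $t$, let $\sigma_t$ be the tip of a longest public chain, chosen to minimize $d$. Put $u_j(t)=R_j(t)-\varphi_j(\sigma_t)\ge0$. The pool then takes one of two \emph{steps}, and the end of that step is the next decision time.

\medskip\noindent\textit{Case 1: $u_1(t)\ge1$ and $u_2(t)\ge1$.} The pool mines on $\sigma_t$ for one slot. We call this an \emph{ordinary slot}.

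\medskip\noindent\textit{Case 2: $u_j(t)<1$ for some $j$.} The pool makes a \emph{stand}. For the next $K^2$ slots it builds a path of its own blocks on $\sigma_t$, and ignores all other blocks.

\medskip
The aim is to make the public height outgrow the records, which forces every longest chain to contain many insightful blocks. In an ordinary slot only the selfish pool can raise a record, so the public height gains on the records at rate at least $\delta$. A stand loses a little ground. The main task is to show that the selfish pool cannot provoke many stands without paying for them.

\subsection{Accounting}

Let $X=n_I+n_H-n_S$, which has drift $\delta$. At decision times define
\begin{equation}\label{eq:Z}
Z_j=\ell(\sigma)-R_j=j\lambda d(\sigma)-u_j .
\end{equation}
We write $\Delta$ for the change in a quantity over one step.

In an ordinary slot, an insightful or honest block raises the public height. Its score is at most $\varphi_j(\sigma)+1\le R_j$, so it raises no record. A selfish block raises each record by at most one. Hence $\Delta Z_j\ge\Delta X$, and we set $\xi=0$ for this step.

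In a stand, count time from its start, and put
\[
\mu=\max_{0\le s\le K^2}\big[(1-\lambda)n_I(s)-n_S(s)\big]\ge0,\qquad \xi=2n_H(K^2)+\mu .
\]
For $0\le s\le K^2$ we have
\begin{equation}\label{eq:w}
w_j(s):=n_S(s)+n_H(s)-\big(R_j(s)-R_j(0)\big)\ \ge\ -\mu .
\end{equation}
To see this, take any block that exists after slot $s$. If its chain has no insightful block of the stand, its score is at most $R_j(0)+n_S(s)+n_H(s)$. Otherwise, suppose the last such block was found in slot $s'$. That block has score at most $R_j(0)+(1-\lambda)n_I(s')$, and at most $n_S(s)-n_S(s')+n_H(s)$ blocks follow it on the chain. This proves \eqref{eq:w}.

The public height grows by at least $n_I(K^2)$ during the stand. Therefore
\begin{equation}\label{eq:stand}
\Delta Z_j-\Delta X+\xi\ \ge\ w_j(K^2)+\mu\ \ge\ 0 .
\end{equation}
The walk that defines $\mu$ has drift $(1-\lambda)\beta-\alpha\le-\lambda/3$, so (F1) gives $\E\mu\le3/(2\lambda)$. Since $h\le\eps\le1/(DK)$, every stand satisfies, conditionally on its past,
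\begin{equation}\label{eq:xi}
\E\xi\le4K/D .
\end{equation}

For either kind of step, define the \emph{waste} $\omega_j=\Delta Z_j-\Delta X+\xi\ge0$. Let $V_j(t)$ and $\Xi(t)$ be the sums of $\omega_j$ and of $\xi$ over the steps completed by time $t$, and let $V=V_1+V_2$. Counting $X$ from the start of the game, at decision times we have
\begin{equation}\label{eq:decomp}
Z_j=X+V_j-\Xi .
\end{equation}
Finally, define at all times
\[
Y=X+2V_1-V_2-\Xi .
\]
At decision times $Y=2Z_1-Z_2$ and $R_1-R_2=Z_2-Z_1$. So \eqref{eq:Z} gives
\begin{equation}\label{eq:u}
u_j=j\big(\lambda d(\sigma)-(R_1-R_2)\big)-Y\qquad(j=1,2).
\end{equation}

If one block $v$ holds both records, then $R_1-R_2=\lambda d(v)$, and $Y=\ell(\sigma)-\ell(v)$ is the distance by which $v$ trails. Using two scores lets us track these quantities even when the selfish pool keeps many branches.

\subsection{Counting the Stands}

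An \emph{episode} is the closed time interval from the start of one stand to the start of the next. Its waste is the sum of $\omega_1+\omega_2$ over its steps. Count time and $X$ from the start of the episode. Call the episode \emph{typical} if its stand has $\xi\le K$ and
\[
n_I(s)\ge s/4,\qquad X(s)\le\lambda s/20\qquad\text{for all times }s\ge K^2/10\text{ in the episode}.
\]
Note that $\delta\le1/(DK)\le\lambda/40$. By \eqref{eq:xi}, Markov's inequality and (F1), conditionally on the past an episode is atypical with probability at most
\begin{equation}\label{eq:typical}
4/D+e^{-K^2/2880}+e^{-D^2/32000}\le1/2,
\end{equation}
provided $D$ is large.

\begin{lemma}\label{lem:episode}
Every finite typical episode with waste at most $K$ contains a time at which $|Y|\le3K$.
\end{lemma}

\begin{proof}
Write the episode as $[0,\tau]$, where $\tau\ge K^2$, and let $s_0=\lceil K^2/10\rceil$.

\medskip\noindent\textit{Step 1: after slot $s_0$, no insightful block of the stand raises a record.}
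The quantity $w_j$ decreases only when an insightful block raises $R_j$. Suppose that this last happens in slot $s>s_0$. Then $R_j(s)\le R_j(0)+(1-\lambda)n_I(s)$, so
\[
w_j(K^2)\ge w_j(s)\ge\lambda n_I(s)-X(s)\ge\lambda s/5\ge DK/50>K .
\]
By \eqref{eq:stand}, the waste would exceed $K$. Hence $w_j$ is nondecreasing on $[s_0,K^2]$. By \eqref{eq:w} and \eqref{eq:stand}, its total increase there is at most the waste $\omega_j$ of the stand.

\medskip\noindent\textit{Step 2: efficient blocks.}
Call a selfish block \emph{efficient} if it is found after slot $s_0$ of the episode and strictly raises both records. Any other selfish block found after slot $s_0$ adds one to some $w_j$, or adds at least one to the waste of an ordinary slot. So the episode has at most $s_0+K$ selfish blocks that are not efficient.

In the stand, $R_1-R_2$ changes as $w_2-w_1$ does. In an ordinary slot it changes by $\omega_2-\omega_1$. Its total variation on $[s_0,\tau]$ is therefore at most $K$. An efficient block $v$ holds both records when it is found, so at that time $R_1-R_2=\lambda d(v)$. Consequently,
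\begin{equation}\label{eq:efficient}
\big|\lambda d(v)-(R_1(t)-R_2(t))\big|\le K\qquad\text{for every efficient }v\text{ and all }t\in[s_0,\tau].
\end{equation}

\medskip\noindent\textit{Step 3: the chain of $\sigma_\tau$ contains an efficient block.}
Suppose not. The stand has at most $\xi/2\le K/2$ honest blocks. So the selfish blocks of the episode and the honest blocks of the stand contribute at most $s_0+2K\le K^2/8$ blocks to this chain. Let $v_0$ be the highest block of the chain that existed at time $0$, and let $x=\ell(v_0)-\ell(\sigma_0)$.

We first show that $x\ge0$. If the chain contains an insightful block of the stand, then $v_0=\sigma_0$. Otherwise, consider the lowest block of the chain found by the insightful or honest pool in an ordinary slot of the episode. Let $v'$ be its parent, or let $v'=\sigma_\tau$ if there is no such block. Then $v'$ is at least as high as the public height at time $K^2$, so $\ell(v')\ge\ell(\sigma_0)+K^2/4$. Also $\ell(v')-\ell(v_0)\le K^2/8$. Hence $x\ge0$ in this case too.

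A stand started at time $0$, so $\varphi_i(v_0)<\varphi_i(\sigma_0)+1$ for some $i$. Since $x\ge0$ and $i\lambda\le1$, this gives
\[
d(v_0)-d(\sigma_0)\ge x-1/\lambda .
\]
During the episode, the public height grows by at least $n_I(\tau)$ plus the number of honest blocks found in ordinary slots. So the chain has at least $n_I(\tau)-x-K^2/8\ge\tau/8-x$ insightful blocks above $v_0$. Adding the two bounds,
\[
\lambda\big(d(\sigma_\tau)-d(\sigma_0)\big)\ge\lambda\tau/8-1>0 .
\]
Over the episode, $Z_j$ grows by at most $X(\tau)+K\le\lambda\tau/20+K$. By \eqref{eq:Z}, for both values of $j$,
\[
u_j(\tau)\ge\frac{\lambda\tau}8-1-\frac{\lambda\tau}{20}-K\ge\frac{3DK}{40}-1-K\ge1 .
\]
This is impossible, because a stand starts at time $\tau$.

\medskip\noindent\textit{Step 4: locating $Y$.}
Let $v$ be an efficient block on the chain of $\sigma_\tau$, so that $d(\sigma_\tau)\ge d(v)$. Take $j$ with $u_j(\tau)<1$. Then \eqref{eq:u} and \eqref{eq:efficient} give $Y(\tau)>-2K-1$.

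Let $t\in[K^2,\tau]$ be the first decision time at which the chain of $\sigma_t$ contains $v$. Before $t$, the insightful pool has never mined on a chain containing $v$, so $d(\sigma_t)=d(v)$. Now \eqref{eq:u}, \eqref{eq:efficient} and $u_1(t)\ge0$ give $Y(t)\le K$.

Between $t$ and $\tau$, the value of $Y$ changes by at most $2K+1$ per slot. It therefore takes a value in $[-2K-1,K]$.
\end{proof}

Let $N(T)$ be the number of stands started by time $T$.

\begin{lemma}\label{lem:count}
There is an absolute constant $c_0\in(0,1]$, independent of $D$, such that almost surely
\[
KN(T)\le\frac{18}{c_0}\big(\delta T+V(T)+\Xi(T)\big)+o(T).
\]
\end{lemma}

\begin{proof}
We bound the visits of $Y$ to $[-3K,3K]$ by the usual local-time argument. Let $M_t=X(t)-\delta t$. The total variation of $Y-M$ on $[0,T]$ is at most $Q:=\delta T+2V(T)+\Xi(T)$.

For $0\le y\le3K$,
\[
\E|y+M_{K^2}|-y=2\,\E\max\{-M_{K^2}-y,0\}\ge2K\Pr[M_{K^2}\le-4K]\ge c_0K .
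\]
The last inequality holds for all large $K$, with an absolute $c_0$, by the Berry--Esseen theorem: the steps of $M$ are bounded and have variance at least $8/9$. The same argument with the upper tail gives $\E|y+M_{K^2}|-|y|\ge c_0K$ for $-3K\le y\le0$.

Divide time into consecutive pieces as follows. A piece that starts at time $a$ is a \emph{window} of $K^2$ slots if $|Y(a)|\le3K$, and is a single slot otherwise. For a piece $[a,b]$, the quantity
\[
|Y(a)+M_b-M_a|-|Y(a)|
\]
is bounded. Its conditional mean is nonnegative, and is at least $c_0K$ for a window. It exceeds $|Y(b)|-|Y(a)|$ by at most the variation of $Y-M$ on the piece.

Let $N'$ be the number of windows started by time $T$. Sum over the pieces completed by time $T$, and apply (F3). Since $|Y|\le Q+o(T)$ on $[0,T]$, we obtain
\[
c_0KN'\le2Q+o(T).
\]

Every time with $|Y|\le3K$ lies in $[a,a+K^2)$ for some window start $a$. Such an interval meets at most two episodes. By Lemma~\ref{lem:episode}, each episode completed by time $T$ is atypical, has waste above $K$, or meets such an interval. By \eqref{eq:typical} and (F3),
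\[
N(T)\le N(T)/2+V(T)/K+2N'+o(T).
\]
Hence $KN(T)\le2V(T)+8Q/c_0+o(T)$, which implies the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:defense}]
Fix $D\ge216/c_0$ large enough for \eqref{eq:typical}, and then fix $\eps_0$. By \eqref{eq:xi}, (F3) and Lemma~\ref{lem:count}, almost surely
\[
\Xi(T)\le\frac{4K}{D}N(T)+o(T)\le\frac13\big(\delta T+V(T)+\Xi(T)\big)+o(T).
\]
That is, $2\Xi(T)\le\delta T+V(T)+o(T)$. By \eqref{eq:decomp}, at decision times
\[
Z_1+Z_2=2X+V-2\Xi\ge\delta T-o(T).
\]

Now let $T$ be any time, let $t\le T$ be the last decision time, and let $v$ be the tip of the ledger at time $T$. Then $\ell(v)\ge\ell(\sigma_t)$ and $\varphi_j(v)\le R_j(t)+K^2$. So $j\lambda d(v)\ge Z_j(t)-K^2$, and summing over $j$ gives $3\lambda d(v)\ge\delta T-o(T)$. The ledger has at most $T$ blocks, and $K\ge1/(2D\eps)$. Therefore
\[
RREV_{IM}\ge\frac{\delta}{3\lambda}=\frac{\delta K}{3D}\ge\frac{1}{6D^2}\cdot\frac\delta\eps .
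\]
Since $RREV_{SM}+RREV_{IM}\le1$, the theorem holds with $c=\min\{\eps_0,1/(6D^2)\}$.
\end{proof}

\section{The Unrestricted Mining Game and Equilibria}\label{sec:game}

The two theorems have three corollaries. We keep the assumptions $1/3\le\alpha<1/2$ and $\beta\le\alpha$.

\begin{corollary}\label{cor:value}
Let $\rho$ be the sup--inf or the inf--sup value of $RREV_{SM}$, where the selfish pool maximizes and the insightful pool minimizes. Then
\[
1-\rho=\Theta\Big(\frac{1-2\alpha}{1-2\beta}\Big)\qquad\text{and}\qquad\frac{\rho}{1-\rho}=\Theta\Big(\frac{1-2\beta}{1-2\alpha}\Big).
\]
\end{corollary}

\begin{corollary}\label{cor:nash}
Suppose $1-2\beta\le\eps_0$, and let each strategic pool maximize its own relative revenue. Then every Nash equilibrium satisfies
\[
\frac{RREV_{SM}}{RREV_{IM}}=\Theta\Big(\frac{1-2\beta}{1-2\alpha}\Big).
\]
\end{corollary}

\begin{corollary}\label{cor:adoption}
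Suppose that miners of total power $h>C(1-2\alpha)$ follow the Bitcoin protocol. Let the power $1-\alpha-h$ be divided among any number of pools with arbitrary, possibly coordinated, strategies. A selfish pool that sees their blocks can obtain
\[
RREV_{SM}\ge\frac{h}{h+C(1-2\alpha)}>\frac12>\alpha .
\]
\end{corollary}

\begin{proof}[Proof of the corollaries]
By Theorems~\ref{thm:attack} and~\ref{thm:defense}, both values in Corollary~\ref{cor:value} lie between $1/(1+C\delta/\eps)$ and $1-c\delta/\eps$.

In a Nash equilibrium, each pool earns at least what it can guarantee. So $RREV_{SM}\in[1/(1+C),1]$ and $c\delta/\eps\le RREV_{IM}\le1-RREV_{SM}\le C\delta/\eps$. This is Corollary~\ref{cor:nash}.

For Corollary~\ref{cor:adoption}, regard all the other strategic pools as one insightful pool. Its power is at most $\alpha$, because $h\ge\delta$. The proof of Theorem~\ref{thm:attack} assumes nothing about where this pool's blocks are attached or when they are published. The bound follows because $\eps\ge h$.
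\end{proof}

For comparison, consider the two-strategy game of~\cite{ZLLKD}, with both strategic pools playing insightful mining and the third mining honestly. By their Proposition~4.1, the ratio of the larger pool's revenue to everyone else's is
\[
\frac{f(\alpha)+\alpha S}{f(\beta)+h+(1-\alpha)S},\qquad
f(y)=\frac{y^2(2-3y)}{1-2y},\quad S=2\alpha(1-\alpha)+2\beta(1-\beta).
\]
The numerator is $\Theta(1/\delta)$ and the denominator is $\Theta(1/\eps)$. Corollary~\ref{cor:value} thus shows that their formula gives the minimax odds of the unrestricted game up to a constant factor.

Corollary~\ref{cor:adoption} limits any extension of their dominating theorem to smaller pools facing an adaptive attacker. To earn as much as a guarded selfish pool, an insightful pool needs $1-\alpha-\beta\le C(1-2\alpha)$, whatever strategy it uses.

\section{Discussion}

Up to constants, the share that can be denied to an attacker with nearly half the power depends on one ratio: its distance from a majority divided by the power that still follows the Bitcoin protocol. Mining on hidden hashes does not change this order of magnitude.

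The results have several limits. Our constants are very large and have not been optimized, so they give no useful numerical bound at, say, $\alpha=0.4$. The honest pool is not strategic, and we do not prove that the unrestricted game has a Nash equilibrium. The bounds also concern guarantees: against a fixed attack such as classic selfish mining, a tailored response may do better.

Two questions remain open. The first is whether $(1-\rho)\eps/\delta$ converges as $\eps\to0$ and $\delta/\eps\to0$, and to what value. The second concerns the spy itself. Both of our strategies need to see the blocks that the opponent hides, and we do not know whether either guarantee can be achieved without this information.

\end{document}
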